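\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\title{Differentially Private Linear Programming:\\ Minimax Sub-Optimality Without Perturbing the Constraint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Publishing the solution of a linear program can expose the data behind its constraints and cost. Existing methods that protect the constraint matrix and never violate a constraint work by enlarging every sensitive entry of that matrix. With $n$ variables and $m$ constraints, their sub-optimality can grow like $nm$. This paper gives a method that protects the matrix, the constraint vector and the cost while adding no noise to the matrix. First, we prove that perturbing only the two vectors makes the saddle point of a regularized Lagrangian differentially private. Then, we show that the output always satisfies the original constraints. Next, we show that its sub-optimality is $O((n+m\log(1/\delta))/\epsilon)$ for $\epsilon\le1$ when the sensitivities, variables and shadow prices are bounded. Finally, we prove a lower bound for all mechanisms that matches a refined form of this rate up to a universal constant, on every downward-closed public domain extended by slack variables.
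\end{abstract}

\section{Introduction}
Budgets, capacities and safety limits are commonly modeled by linear programs (LPs) whose coefficients are computed from user data. Whoever publishes a solution must protect that data and must also respect the constraints exactly. Mu\~noz et al.~\cite{munoz} met both requirements for constraints $Ax\le b$ in which only $b$ is sensitive. Benvenuti, Bialy, Dennis and Hale~\cite{source} did so when $A$, $b$ and the cost $c$ are all sensitive. Their algorithm adds non-negative noise to each sensitive entry of $A$. Their accuracy theorem~\cite[Theorem~4.1]{source} bounds the expected sub-optimality by $\|c\|_2H\rho$, where $H$ is a Hoffman constant and $\rho$ is reported to be of order $nm$. No lower bound is given.

In this paper we determine the best possible rate under the same privacy model. Suppose that the variables lie in $[0,\chi]$, that each shadow price is at most $\Lambda$, and that $A,b,c$ have entrywise $\ell_1$-sensitivities $\Delta_A,\Delta_b,\Delta_c$. For $\epsilon\le1$, $\delta\le\epsilon^2/(80n)$ and $n\ge2m$, the minimax expected sub-optimality is
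\begin{equation}\label{eq:headline}
\Theta\!\left(\frac{n\chi\,(\Delta_c+\Lambda\Delta_A)+m\Lambda\,(\Delta_b+\chi\Delta_A)\log(1/\delta)}{\epsilon}\right).
\end{equation}
The upper bound holds for all $n$, $m$ and $\delta\le\frac12$. The improvement cannot come from a sharper analysis of the earlier algorithm: every mechanism that tightens $A$ entrywise loses $\Omega(nm\chi\Lambda\Delta_A\log(1/\delta)/\epsilon)$ on some program.

Our method rests on the following observation. The matrix enters the optimality conditions at a primal-dual pair $(x,y)$ only through $b-Ax$ and $c-A^Ty$. A change in $A$ can therefore be hidden by noise in $b$ and $c$, provided that we also control the Jacobian of the map from solutions to noise. A small quadratic regularizer gives that control. Our contributions are the following.
\begin{itemize}
\item We give a differentially private mechanism for $(A,b,c)$ that perturbs $n+m$ coefficients and solves one convex program with a quadratic objective (Theorem~\ref{thm:privacy}).
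\item We prove that its output always satisfies the original constraints (Theorem~\ref{thm:feasible}).
\item We bound its sub-optimality, both in expectation and with probability one, without a Hoffman constant (Theorem~\ref{thm:accuracy} and Corollary~\ref{cor:rate}). Its one tuning parameter can be chosen privately (Theorem~\ref{thm:adapt}).
\item We prove a matching lower bound (Theorem~\ref{thm:lower}) and a polynomial separation from entrywise tightening (Theorem~\ref{thm:sep}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & \cite{hsu} & \cite{munoz} & \cite{benv24} & \cite{source} & This work\\ \hline
Protects $A$ & \checkmark & & \checkmark & \checkmark & \checkmark\\ \hline
Protects $b$ & \checkmark & \checkmark & & \checkmark & \checkmark\\ \hline
Protects $c$ & \checkmark & & & \checkmark & \checkmark\\ \hline
Never violates a constraint & & \checkmark & \checkmark & \checkmark & \checkmark\\ \hline
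Optimal among such methods & & up to $O(\log m)$ & & & up to $O(1)$\\ \hline
\end{tabular}
\caption{Guarantees for privately solving linear programs.}\label{tab:related}
\end{table}

\subsection{Related Work}
Private linear programming was introduced in~\cite{hsu}. That work and~\cite{dvorkin,haris} permit constraint violations. A recent line of work~\cite{kaplan,ene25,ene26,chu} lets one user contribute an entire constraint, so that some constraints must be dropped. We keep the bounded-sensitivity model and drop none. The closest works are~\cite{munoz,benv24,source}, each of which privatizes the coefficients and then solves the resulting program. We differ by privatizing only the solution. From~\cite{munoz} we take the shifted truncated Laplace noise for $b$, and also the group-privacy argument behind the $\log(1/\delta)$ factor in our lower bounds.

Adding a random linear term and a regularizer, and then comparing densities through a Jacobian, is the objective perturbation method of~\cite{cms,kst} for minimization. We apply it to a saddle point and handle the boundary with Robinson's normal map~\cite{robinson}. Private saddle points have been computed by other means in~\cite{boob,bgm}, and~\cite{chenshi} privatizes games with random linear-quadratic payoffs. Those works do not treat sensitive hard constraints. Optimality for each fixed public structure was studied for spanning trees in~\cite{hladik}. Our private parameter selection adapts the shifted inverse mechanism~\cite{fang}. Table~\ref{tab:related} lists the guarantees side by side.

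\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, $e_i$ for a standard basis vector, and $\|M\|_{1,1}=\sum_{i,j}|M_{ij}|$. Inequalities, absolute values and positive parts $(\cdot)_+$ act entrywise. Logarithms are natural. The Laplace distribution $\mathcal L(\sigma)$ has density proportional to $e^{-|t|/\sigma}$.

\section{Preliminaries and Problem Formulation}

\subsection{Linear Programming}
Each database $D\in\DD$ determines $A(D)\in\R^{m\times n}$, $b(D)\in\R^m$, $c(D)\in\R^n$, and the program
\begin{equation}
\operatorname*{maximize}_{x\in X}\ c(D)^Tx\quad\text{subject to}\quad A(D)x\le b(D).\tag{P}\label{P}
\end{equation}

\begin{assumption}\label{ass:X}
The domain $X\subset\R^n_+$ is public, compact and convex, and $\chi:=\max_{x\in X}\|x\|_\infty>0$.
\end{assumption}

\begin{assumption}\label{ass:safe}
A public point $x^0\in X$ satisfies $A(D)x^0\le b(D)$ for all $D\in\DD$.
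\end{assumption}

\begin{remark}
Assumption~\ref{ass:safe} corresponds to Assumption~3.6 of~\cite{source}. The accuracy theorem there uses a bound on the entries of solutions, so one may take $X=[0,\chi]^n$ with $\chi$ large enough to cover those solutions and $x^0$. Any other public constraints, including equalities, can be placed in $X$.
\end{remark}

Let $h(v)=\max_{x\in X}v^Tx$, and let $\zeta\in\R^n$ have independent exponential entries of mean one. The \emph{width} of $X$ is $w=\E\,h(\zeta)$. It satisfies
\begin{equation}\label{eq:width}
\chi\le h(\one)\le w\le h(\one)\Big(1+\log\frac{n\chi}{h(\one)}\Big)\le n\chi .
\end{equation}
The second inequality is Jensen's. The third follows from $h(\zeta)\le t\,h(\one)+\chi\sum_j(\zeta_j-t)_+$ with $t=\log(n\chi/h(\one))$. A box has $w=n\chi$, while the unit simplex has $w\le1+\log n$.

For $r\in\R^m$, define the value of the tightened program and the sub-optimality of a point by
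\[
V_D(r)=\max\{c(D)^Tx: x\in X,\ A(D)x\le b(D)-r\},\qquad \gap(x)=V_D(0)-c(D)^Tx,
\]
where $\max\emptyset=-\infty$. The function $V_D$ is concave and non-increasing. A vector of \emph{shadow prices} at $r$ is a vector $y\ge0$ with $V_D(r)=h(c(D)-A(D)^Ty)+y^T(b(D)-r)$.

\subsection{Differential Privacy}
Two databases are \emph{adjacent} if they differ in one entry. As in~\cite{source}, we are given public sensitivity bounds $\Delta_A>0$ and $\Delta_b,\Delta_c\ge0$ such that adjacent $D,D'$ satisfy
\[
\|A(D)-A(D')\|_{1,1}\le\Delta_A,\qquad \|b(D)-b(D')\|_1\le\Delta_b,\qquad \|c(D)-c(D')\|_1\le\Delta_c .
\]

\begin{definition}[Differential Privacy; \cite{dr}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\PP(\mathcal M(D)\in T)\le e^\epsilon\PP(\mathcal M(D')\in T)+\delta$ for all adjacent $D,D'$ and all Borel sets $T$.
\end{definition}

\begin{lemma}[Standard Properties; \cite{dr}]\label{lem:dp}
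Post-processing preserves differential privacy, and privacy parameters add under adaptive composition. If $\mathcal M$ is $(\epsilon,\delta)$-differentially private, $D$ and $D'$ are joined by $N$ adjacent steps, and $f$ is measurable with values in $[0,1]$, then iterating the definition gives
\begin{equation}\label{eq:group}
\E f(\mathcal M(D))\le e^{N\epsilon}\,\E f(\mathcal M(D'))+\delta\,\frac{e^{N\epsilon}-1}{e^\epsilon-1}.
\end{equation}
\end{lemma}

\subsection{Problem Statements}
We call a mechanism \emph{always feasible} if, for every $D$, its output is feasible for~\eqref{P} with probability one. We address four problems.
\begin{problem}Protect $D$ while solving~\eqref{P}, without adding noise to $A(D)$.\end{problem}
\begin{problem}Show that the resulting mechanism is always feasible.\end{problem}
\begin{problem}Bound its sub-optimality.\end{problem}
\begin{problem}Show that no always feasible private mechanism improves this bound by more than a constant factor.\end{problem}

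\section{Private Constraints}
This section solves Problems 1 and 2. Fix $\epsilon>0$ and $\delta\in(0,\frac12]$, and set
\begin{equation}\label{eq:const}
L=\log\frac2\delta+\frac\epsilon3,\quad \kappa=\Delta_b+\chi\Delta_A,\quad K=5w+4\chi L,\quad
\tau=\frac{3(2L+1)\kappa}{\epsilon},\quad \nu=\frac{6\Delta_AK}{\epsilon}.
\end{equation}
Any public upper bound on $w$, such as one from~\eqref{eq:width}, may replace $w$ in the mechanism and its guarantees. The mechanism has one tuning parameter $\Gamma>0$, which is a target for the sub-optimality. It determines
\begin{equation}\label{eq:param}
\lambda=\frac{2\Gamma}{\nu}+\frac{\Delta_c}{\Delta_A},\qquad
\sigma_b=\frac{3\kappa}{\epsilon},\qquad \sigma_c=\frac{3(\Delta_c+\lambda\Delta_A)}{\epsilon},\qquad
\alpha=\frac{\sigma_c}{\chi},\qquad\beta=\frac{\sigma_b}{\lambda}.
\end{equation}

\subsection{Privacy for $b(D)$ and $c(D)$}
Draw $\eta\in\R^m$ with independent $\mathcal L(\sigma_b)$ entries, each conditioned on $|\eta_i|\le\sigma_bL$. Independently, draw $\xi\in\R^n$ with independent $\mathcal L(\sigma_c)$ entries, and redraw the whole vector until $h(|\xi|)\le2\sigma_c(w+\chi L)$. This test does not involve $D$, and by Lemma~\ref{lem:tail} each draw passes with probability at least $1-\delta/2$. Set
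\begin{equation}\label{eq:noise}
\tilde b=b(D)-\sigma_b(L+1)\one+\eta,\qquad \tilde c=c(D)+\xi .
\end{equation}
By construction,
\begin{equation}\label{eq:sandwich}
b(D)-\tau\one\le\tilde b\le b(D)-\sigma_b\one .
\end{equation}

\subsection{Privacy for $A(D)$}
We leave $A(D)$ unchanged and compute the saddle point $(\hat x,\hat y)$ of
\begin{equation}
\max_{x\in X}\ \min_{y\in[0,\lambda]^m}\ \tilde c^Tx+y^T\big(\tilde b-A(D)x\big)-\frac\alpha2\|x\|_2^2+\frac\beta2\|y\|_2^2 .\tag{DP-S}\label{S}
\end{equation}
It exists and is unique, because both domains are compact and convex and the function is strongly concave in $x$ and strongly convex in $y$. Minimizing over $y$ gives
\begin{equation}\label{eq:clip}
\hat y_i=\min\big\{\lambda,\ \beta^{-1}\big((A(D)\hat x-\tilde b)_i\big)_+\big\}.
\end{equation}

To see why this hides $A(D)$, consider an interior saddle point. It satisfies $\tilde c=\alpha\hat x+A(D)^T\hat y$ and $\tilde b=A(D)\hat x-\beta\hat y$. An adjacent database produces the same point if $\xi$ and $\eta$ are shifted by vectors of $\ell_1$-norm at most $\Delta_c+\lambda\Delta_A$ and $\kappa$. The scales in~\eqref{eq:param} are calibrated to these shifts.

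\subsection{Guaranteeing Feasibility}
By~\eqref{eq:sandwich} and~\eqref{eq:clip}, a constraint can be violated only if its price $\hat y_i$ has reached the cap $\lambda$. Feasibility can thus be certified from the saddle point alone, with no further access to $D$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Private Linear Programming by Primal-Dual Perturbation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: Problem~\eqref{P}, $x^0$, $\epsilon$, $\delta$, $\Delta_A$, $\Delta_b$, $\Delta_c$, $\Gamma$
\STATE Compute the parameters in~\eqref{eq:const} and~\eqref{eq:param}
\STATE Form $\tilde b$ and $\tilde c$ by~\eqref{eq:noise}
\STATE Compute the saddle point $(\hat x,\hat y)$ of~\eqref{S}
\STATE \textbf{Output}: $\tilde x=\hat x$ if $\|\hat y\|_\infty<\lambda$, and $\tilde x=x^0$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 4 amounts to maximizing $\tilde c^Tx-\frac\alpha2\|x\|_2^2-\frac1{2\beta}\|s\|_2^2-\lambda\one^Ts'$ subject to $A(D)x\le\tilde b+s+s'$, $s'\ge0$ and $x\in X$. This is a convex quadratic program when $X$ is a polytope. The analysis concerns its exact solution. The vectors $\tilde b$ and $\tilde c$ are internal and must not be published with that solution.
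\end{remark}

\subsection{Characterizing Privacy}
Neither privacy nor feasibility depends on a good choice of $\Gamma$.

\begin{theorem}[Solution to Problem 1]\label{thm:privacy}
Let Assumption~\ref{ass:X} hold. For every public $\Gamma>0$, the pair $(\hat x,\hat y)$ is $(\epsilon,\delta)$-differentially private. Hence so is the output of Algorithm~\ref{alg}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:privacy}.\end{proof}

\begin{theorem}[Solution to Problem 2]\label{thm:feasible}
Let Assumptions~\ref{ass:X} and~\ref{ass:safe} hold. For every $\Gamma>0$, Algorithm~\ref{alg} is always feasible.
\end{theorem}
\begin{proof}See Appendix~\ref{app:feasible}.\end{proof}

\begin{remark}
For entrywise tightening, a common feasible point does not by itself ensure that a solution exists. Let one database impose $2x_1\le3$ and another impose $2x_2\le3$, and let both impose $x_1+x_2\ge2$. The point $(1.2,1.2)$ is strictly feasible for both. With positive probability, the algorithm of~\cite{source} produces the row $2x_1+2x_2\le3$, which leaves no feasible point. Theorem~\ref{thm:feasible} covers such cases.
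\end{remark}

\section{Accuracy}
This section solves Problems 3 and 4. Our upper bound depends on
\begin{equation}\label{eq:GammaD}
\Gamma(D)=V_D(0)-\min_{i\in[m]}V_D(\tau\one+\nu e_i)\in[0,\infty].
\end{equation}
Here every constraint is tightened by $\tau$, which does not depend on $n$ or $m$. The margin $\nu$ carries the dependence on dimension, and it is applied to \emph{only one constraint at a time}. This is what turns the product $nm$ into a sum.

\begin{theorem}[Solution to Problem 3]\label{thm:accuracy}
Let Assumption~\ref{ass:X} hold, and let $D$ satisfy $\Gamma(D)\le\Gamma$. Then Algorithm~\ref{alg} never falls back to $x^0$, and
\[
\E\gap(\tilde x)\le1.3\,\Gamma+\frac{9\Delta_cw}{\epsilon},\qquad\quad
\gap(\tilde x)\le2\Gamma+\frac{6\Delta_cK}{\epsilon}\ \text{ with probability one.}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:accuracy}.\end{proof}

Let $0<\Lambda_\infty\le\Lambda_1\le m\Lambda_\infty$. We say that~\eqref{P} has \emph{prices bounded by $(\Lambda_\infty,\Lambda_1)$} if, for all $D$ and $i$, the program tightened by $\tau\one+\nu e_i$ is feasible and has shadow prices $y$ with $\|y\|_\infty\le\Lambda_\infty$ and $\|y\|_1\le\Lambda_1$. Define
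\begin{equation}\label{eq:B}
B=\frac{(\Delta_c+\Lambda_\infty\Delta_A)\,w+(\Delta_b+\chi\Delta_A)\,\Lambda_1L}{\epsilon}.
\end{equation}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:X} hold, and let prices be bounded by $(\Lambda_\infty,\Lambda_1)$. Then Algorithm~\ref{alg} with $\Gamma=\tau\Lambda_1+\nu\Lambda_\infty$ is $(\epsilon,\delta)$-differentially private and always feasible, even without Assumption~\ref{ass:safe}. For every $D$ it satisfies $\E\gap(\tilde x)\le43B$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:accuracy}.\end{proof}

\begin{remark}
A Slater point, as used in~\cite{source}, can replace the price bounds. Suppose that for each $D$ some $\omega\in X$ has slack at least $\gamma\ge\tau+\nu$ in every constraint, and that $\gap(\omega)\le\Lambda\gamma$. Mixing $\omega$ with an optimal solution gives $\Gamma(D)\le\Lambda(\tau+\nu)$. The bound $43B$ then holds with $\Lambda_\infty=\Lambda_1=\Lambda$, and $m$ does not appear in it. If $\omega=x^0$, the condition $\gamma\ge\tau+\nu$ can be dropped: when it fails, simply returning $x^0$ loses at most $\Lambda(\tau+\nu)$.
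\end{remark}

We next show that~\eqref{eq:B} is the correct rate for each individual domain of packing type. Call $X$ \emph{downward closed} if $0\le x'\le x\in X$ implies $x'\in X$. The hard programs use one slack variable per constraint, and the range $\theta$ of those variables can be arbitrarily small.

\begin{theorem}[Solution to Problem 4]\label{thm:lower}
Let $X\subset\R^n_+$ be downward closed and satisfy Assumption~\ref{ass:X}. Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2/(80n)$ and $0<\theta\le\chi$. Fix any $m$, any sensitivity bounds, and any $0<\Lambda_\infty\le\Lambda_1\le m\Lambda_\infty$, and define $B$ from $X$ by~\eqref{eq:B}. There is a program~\eqref{P} with $m$ constraints on the domain $X\times[0,\theta]^m$ such that:
\begin{enumerate}
\item $\DD$ is finite, the sensitivity bounds hold, prices are bounded by $(\Lambda_\infty,\Lambda_1)$, and one point is strictly feasible for all databases;
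\item every always feasible $(\epsilon,\delta)$-differentially private mechanism has expected sub-optimality at least $B/120$ on some database.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The enlarged domain has the same $\chi$, and its width is $w+m\theta$. Whenever $m\theta\le w$, the minimax sub-optimality on it therefore lies between $B/120$ and $86B$. Taking a box, $\theta=\chi$, $\Lambda_\infty=\Lambda$ and $\Lambda_1=m\Lambda$ gives~\eqref{eq:headline}.

When no good public bound on $\Gamma(D)$ is known, one can be selected privately.

\begin{theorem}\label{thm:adapt}
Let Assumptions~\ref{ass:X} and~\ref{ass:safe} hold. Fix $\Gamma_0>0$, an integer $j_{\max}\ge0$ and $\pi\in(0,1)$. Put $S=\lceil\frac2\epsilon\log\frac{j_{\max}+1}{\pi}\rceil$ and
\[
\bar\Gamma(D)=2\Big(V_D(0)-\min_iV_D\big((\tau+2S\kappa)\one+\nu e_i\big)\Big)+4S\chi\Delta_c .
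\]
There is an $(\epsilon,0)$-differentially private choice of $\Gamma>0$ with the following property. If $\bar\Gamma(D)\le2^{j_{\max}}\Gamma_0$, then $\Gamma(D)\le\Gamma\le\max\{\Gamma_0,2\bar\Gamma(D)\}$ with probability at least $1-\pi$. Running Algorithm~\ref{alg} with this choice is $(2\epsilon,\delta)$-differentially private and always feasible.
\end{theorem}
\begin{proof}See Appendix~\ref{app:adapt}.\end{proof}

\section{Comparison with Entrywise Tightening}
We now compare the two approaches analytically. An \emph{entrywise tightening mechanism} computes an $(\epsilon,\delta)$-differentially private pair $(\bar A,\bar b)$ with $\bar A\ge A(D)$ and $\bar b\le b(D)$ almost surely. It then returns a point of the domain with $\bar Ax\le\bar b$. The algorithm of~\cite{source} is of this type.

\begin{theorem}\label{thm:sep}
Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2/80$ and $\chi,\Lambda,\Delta_A>0$. For all $n$ and $m$, there is a program with $m$ constraints on $[0,\chi]^{n+m}$, with $\Delta_b=\Delta_c=0$ and prices bounded by $(\Lambda,m\Lambda)$, on which the worst-case expected sub-optimality is
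\[
\text{at least }\ \frac{\chi\Lambda\Delta_A}{\epsilon}\cdot\frac{nmL}{8}\ \text{ for every entrywise tightening mechanism,}
\]
\[
\text{and at most }\ \frac{\chi\Lambda\Delta_A}{\epsilon}\cdot43\,(n+m+mL)\ \text{ for Algorithm~\ref{alg}.}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sep}.\end{proof}

The ratio between these bounds is $\Omega(\min\{n,\,m\log(1/\delta)\})$. This is a worst-case comparison, and we do not claim an improvement on every instance. Unlike the algorithm of~\cite{source}, Algorithm~\ref{alg} takes a bounded domain as input and does not publish a privatized program.

\section{Conclusion}
Noise in the cost and the constraint vector, together with a small regularizer, is enough to protect the constraint matrix of an LP. The resulting mechanism is always feasible, replaces the product $nm$ by a sum, and attains the minimax rate on downward-closed domains with slack variables. The upper bound holds on every compact convex domain in the non-negative orthant. The exact rate for domains that are not downward closed remains open.

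\appendix
\section{Jacobian and Tail Bounds}
For $A\in\R^{m\times n}$ and $\alpha,\beta>0$, define
\[
M(A)=\begin{bmatrix}\alpha I&A^T\\-A&\beta I\end{bmatrix},\qquad Q=\begin{bmatrix}\alpha I&0\\0&\beta I\end{bmatrix}.
\]
The matrix $Q$ is the symmetric part of $M(A)$. The following bound depends on neither the dimension nor the size of $A$.

\begin{lemma}[Jacobian Bound]\label{lem:jac}
Let $P\in\R^{(n+m)\times(n+m)}$ satisfy $v^TPv\ge\|Pv\|_2^2$ for all $v$. Then $J(A)=M(A)P+I-P$ is invertible for every $A$, and
\[
\big|\log|\det J(A)|-\log|\det J(A')|\big|\le\frac{\|A-A'\|_{1,1}}{\sqrt{\alpha\beta}} .
\]
\end{lemma}
\begin{proof}
Write $J=J(A)$. For every $g$,
\begin{equation}\label{eq:mono}
(Jg)^TPg=(Pg)^TQ(Pg)+(g-Pg)^TPg\ge(Pg)^TQ(Pg).
\end{equation}
If $Jg=0$, then~\eqref{eq:mono} gives $Pg=0$, and so $g=Jg=0$. Thus $J$ is invertible.

Let $R=Q^{1/2}PJ^{-1}Q^{1/2}$. Taking $g=J^{-1}Q^{1/2}v$ in~\eqref{eq:mono} gives $v^TRv\ge\|Rv\|_2^2$, which is equivalent to $\|(2R-I)v\|_2\le\|v\|_2$. Every off-diagonal entry of $R$ is therefore at most $\frac12$ in magnitude. It follows that every entry in the two off-diagonal blocks of $PJ^{-1}$ is at most $1/(2\sqrt{\alpha\beta})$ in magnitude. This holds for every $A$.

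Now let $E=A'-A$ and $J_t=J(A+tE)$. By Jacobi's formula and cyclicity of the trace,
\[
\Big|\frac{d}{dt}\log|\det J_t|\Big|=\left|\tr\left(PJ_t^{-1}\begin{bmatrix}0&E^T\\-E&0\end{bmatrix}\right)\right|\le\frac{2\|E\|_{1,1}}{2\sqrt{\alpha\beta}} .
\]
Integrating over $t\in[0,1]$ completes the proof.
\end{proof}

\begin{lemma}[Tail Bound]\label{lem:tail}
For all $t\ge0$, $\PP(h(\zeta)>2w+2\chi t)\le e^{-t}$.
\end{lemma}
\begin{proof}
Write $\zeta_j=(g_j^2+\bar g_j^2)/2$, where $g_j,\bar g_j$ are independent standard Gaussians. Then
\[
f(g,\bar g):=\sqrt{h(\zeta)}=\max_{x\in X}\Big(\tfrac12\sum_jx_j(g_j^2+\bar g_j^2)\Big)^{1/2}
\]
is a maximum of seminorms, each of which is $\sqrt{\chi/2}$-Lipschitz. Also $\E f\le\sqrt w$. The Gaussian concentration inequality~\cite[Theorem~5.6]{blm} states that an $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$. Take $u=\sqrt{\chi t}$ and use $(\sqrt w+\sqrt{\chi t})^2\le2w+2\chi t$.
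\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
The saddle point can lie on the boundary of its domain, so it need not have a density. We write it as a public function of a random vector that does have one.

\emph{Change of variables.} Let $Z=X\times[0,\lambda]^m$, let $\Pi$ be the Euclidean projection onto $Z$, and let $N_Z(z)$ be the normal cone at $z$. Recall that $\Pi(u)=z$ if and only if $z\in Z$ and $u-z\in N_Z(z)$. Put $M_D=M(A(D))$ and $q=(\tilde c,-\tilde b)$. The first-order conditions say that $z\in Z$ is the saddle point of~\eqref{S} if and only if $q-M_Dz\in N_Z(z)$. Define the normal map
\[
F_D(u)=M_D\Pi(u)+u-\Pi(u),\qquad u\in\R^{n+m}.
\]
Then $F_D(u)=q$ if and only if $u=z+q-M_Dz$, where $z$ is the saddle point for $q$, and in that case $z=\Pi(u)$. Every $q\in\R^{n+m}$ has exactly one saddle point, so $F_D$ is a bijection. It is Lipschitz. So is its inverse, because monotonicity of $N_Z$ gives
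\[
\min\{\alpha,\beta\}\|z-z'\|_2^2\le(q-q')^T(z-z')
\]
for the saddle points $z,z'$ of any $q,q'$.

Let $U_D=F_D^{-1}(q)$. Since $(\hat x,\hat y)=\Pi(U_D)$ and $\Pi$ is public, it suffices to prove that $U_D$ is differentially private. For $u=(u^x,u^y)$ with $\Pi(u)=(x,y)$, the noise that produces $U_D=u$ is
\begin{align*}
\xi_D(u)&=\alpha x+A(D)^Ty+u^x-x-c(D),\\
\eta_D(u)&=A(D)x-\beta y-u^y+y-b(D)+\sigma_b(L+1)\one .
\end{align*}
Lipschitz maps are differentiable almost everywhere, and the change of variables formula holds for injective Lipschitz maps~\cite[Chapter~3]{eg}. Let $P(u)$ be the derivative of $\Pi$, and let $p_\xi,p_\eta$ be the noise densities. Then $U_D$ has density
\begin{equation}\label{eq:density}
f_D(u)=p_\xi(\xi_D(u))\;p_\eta(\eta_D(u))\;\big|\det\big(M_DP(u)+I-P(u)\big)\big| .
\end{equation}

\emph{Comparing the densities.} Fix adjacent $D,D'$. Projections satisfy $(u-u')^T(\Pi(u)-\Pi(u'))\ge\|\Pi(u)-\Pi(u')\|_2^2$. Passing to the derivative shows that $P(u)$ meets the hypothesis of Lemma~\ref{lem:jac}. Moreover,
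\[
\alpha\beta=\frac{\sigma_b\sigma_c}{\chi\lambda}\ge\Big(\frac{3\Delta_A}{\epsilon}\Big)^2 .
\]
So the determinants in~\eqref{eq:density} for $D$ and $D'$ differ in magnitude by a factor of at most $e^{\epsilon/3}$.

Let $d_i=|b(D)_i-b(D')_i|+\chi\sum_j|A(D)_{ij}-A(D')_{ij}|$. These numbers do not depend on $u$, and $\sum_id_i\le\kappa=\sigma_b\epsilon/3$. Since $\|x\|_\infty\le\chi$ and $\|y\|_\infty\le\lambda$, every $u$ satisfies
\begin{equation}\label{eq:shift}
\|\xi_D(u)-\xi_{D'}(u)\|_1\le\Delta_c+\lambda\Delta_A=\sigma_c\epsilon/3,\qquad |\eta_D(u)_i-\eta_{D'}(u)_i|\le d_i .
\end{equation}
Define
\[
\mathcal G=\Big\{u:\ h(|\xi_D(u)|)\le2\sigma_c\big(w+\chi\log\tfrac2\delta\big),\ \ |\eta_D(u)_i|\le\sigma_bL-d_i\ \text{for all }i\Big\}.
\]
The function $v\mapsto h(|v|)$ is $\chi$-Lipschitz in the $\ell_1$-norm. By~\eqref{eq:shift} and the definition of $L$, for $u\in\mathcal G$ both $\xi_{D'}(u)$ and $\eta_{D'}(u)$ lie in the supports of the noise distributions. On their supports, $p_\xi$ and $p_\eta$ are proportional to $e^{-\|\cdot\|_1/\sigma_c}$ and $e^{-\|\cdot\|_1/\sigma_b}$. Hence each of the three factors in~\eqref{eq:density} changes by a factor of at most $e^{\epsilon/3}$, and $f_D\le e^\epsilon f_{D'}$ almost everywhere on $\mathcal G$.

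\emph{The remaining probability.} Before conditioning, $|\xi|$ has the law of $\sigma_c\zeta$. Conditioning on an upper bound for $h(|\xi|)$ can only decrease its upper tail. By Lemma~\ref{lem:tail}, the first condition in $\mathcal G$ fails at $U_D$ with probability at most $\delta/2$. Since $d_i/\sigma_b\le\epsilon/3\le L$, the second fails with probability at most
\[
\sum_{i=1}^m\frac{e^{d_i/\sigma_b}-1}{e^L-1}\le\frac{e^{\epsilon/3}-1}{(2/\delta)e^{\epsilon/3}-1}\le\frac\delta2 .
\]
The first inequality uses that $t\mapsto e^t-1$ is superadditive on $[0,\infty)$. For every Borel set $T$, we conclude that
\[
\PP(U_D\in T)\le\int_{T\cap\mathcal G}f_D+\delta\le e^\epsilon\,\PP(U_{D'}\in T)+\delta .
\]
Both $(\hat x,\hat y)$ and $\tilde x$ are post-processings of $U_D$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}
If $\|\hat y\|_\infty<\lambda$, then~\eqref{eq:clip} and~\eqref{eq:sandwich} give
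\[
A(D)\hat x\le\tilde b+\beta\lambda\one=\tilde b+\sigma_b\one\le b(D),
\]
and $\hat x\in X$. Otherwise the output is $x^0$, which is feasible by Assumption~\ref{ass:safe}.\hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:accuracy} and Corollary~\ref{cor:rate}}\label{app:accuracy}
We omit $D$ from $A$, $b$, $c$ and $V$. Substituting~\eqref{eq:const} into~\eqref{eq:param} gives
\begin{equation}\label{eq:ident}
\sigma_c=\frac\Gamma K+\frac{6\Delta_c}{\epsilon},\qquad \lambda\nu=\Gamma+\sigma_cK .
\end{equation}
Since $\Gamma(D)\le\Gamma$, there are deterministic points $x^1,\dots,x^m\in X$ with
\begin{equation}\label{eq:xi}
Ax^i\le b-\tau\one-\nu e_i\le\tilde b-\nu e_i,\qquad c^Tx^i\ge V(0)-\Gamma .
\end{equation}
Let $\phi(x)=\xi^Tx-\frac\alpha2\|x\|_2^2$. On $X$ we have $\alpha\|x\|_2^2\le\sigma_c\|x\|_1\le\sigma_cw$ by~\eqref{eq:width}. Therefore
\begin{equation}\label{eq:osc}
\phi(\hat x)-\phi(x^i)\le h(|\xi|)-\xi^Tx^i+\frac{\sigma_cw}2\le4\sigma_c(w+\chi L)+\frac{\sigma_cw}{2}<\sigma_cK .
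\end{equation}
Let $\Psi=c^T\hat x+\hat y^T(\tilde b-A\hat x)$. The point $\hat x$ maximizes the function in~\eqref{S} at $y=\hat y$. Comparing it with $x^i$ and using~\eqref{eq:xi} gives
\begin{equation}\label{eq:psi}
\Psi\ge V(0)-\Gamma+\nu\hat y_i-\big(\phi(\hat x)-\phi(x^i)\big)\qquad\text{for all }i\in[m].
\end{equation}

We first show that $\Psi\le V(0)$, without yet knowing that $\hat x$ is feasible. Let $v=(A\hat x-b)_+$. By~\eqref{eq:clip}, each term $\hat y_i(\tilde b-A\hat x)_i$ is non-positive. If $v_i>0$, then $(A\hat x-\tilde b)_i\ge v_i+\beta\lambda$, so $\hat y_i=\lambda$ and the term is at most $-\lambda v_i$. Hence
\begin{equation}\label{eq:pen}
\Psi\le c^T\hat x-\lambda\|v\|_1 .
\end{equation}
The convex combination $\bar x=(\nu\hat x+\sum_iv_ix^i)/(\nu+\|v\|_1)$ is feasible for~\eqref{P}, because
\[
(\nu+\|v\|_1)(A\bar x-b)\le\nu v-\nu\sum_iv_ie_i=0 .
\]
Thus $c^T\bar x\le V(0)$, which by~\eqref{eq:xi} implies $c^T\hat x\le V(0)+\Gamma\|v\|_1/\nu$. Since $\lambda\ge\Gamma/\nu$, inequality~\eqref{eq:pen} gives $\Psi\le V(0)$.

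Combining this with~\eqref{eq:psi}, \eqref{eq:osc} and~\eqref{eq:ident} yields $\nu\hat y_i<\Gamma+\sigma_cK=\lambda\nu$ for every $i$. No price reaches the cap, and so $\tilde x=\hat x$.

Next, \eqref{eq:psi} and~\eqref{eq:pen} give $\gap(\hat x)\le\Gamma+\phi(\hat x)-\phi(x^1)$. By~\eqref{eq:osc} and~\eqref{eq:ident}, this is at most $2\Gamma+6\Delta_cK/\epsilon$. For the expectation, the law of $\xi$ is symmetric, so $\E\xi=0$. The conditioning can only decrease $\E h(|\xi|)$, so $\E h(|\xi|)\le\sigma_cw$. The first inequality in~\eqref{eq:osc}, together with $w\le K/5$, now gives
\[
\E\gap(\hat x)\le\Gamma+\frac32\sigma_cw\le1.3\,\Gamma+\frac{9\Delta_cw}{\epsilon}.
\]
This proves the theorem.

For the corollary, let $y$ be the assumed shadow prices at $r=\tau\one+\nu e_i$. Weak duality gives
\[
V(0)\le h(c-A^Ty)+y^Tb=V(r)+y^Tr,
\]
so $\Gamma(D)\le\tau\Lambda_1+\nu\Lambda_\infty=\Gamma$ for every $D$. In particular $x^0$ is never used, and the argument of Appendix~\ref{app:feasible} gives feasibility. Using $L\ge1$ and $\chi\Delta_A\Lambda_\infty\le\kappa\Lambda_1$, we obtain
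\[
\epsilon\Gamma\le9\kappa\Lambda_1L+30\Delta_A\Lambda_\infty w+24\chi\Delta_A\Lambda_\infty L\le33\big(\kappa\Lambda_1L+\Delta_A\Lambda_\infty w\big).
\]
Since $1.3\cdot33<43$, the bound $43B$ follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build one program for each term of $B$, from a common template.

\emph{The template.} A database is a bit string divided into blocks, with the ones placed first in each block. We identify it with its vector $k$ of block counts, so that adjacent databases differ by one in one count. Given data $A(k),b(k),c(k)$ and a public vector $p\in\R^m_+$, consider
\begin{equation}\label{eq:template}
\operatorname*{maximize}_{x\in X,\ t\in[-T,T]^m}\ c^Tx-p^Tt\quad\text{subject to}\quad Ax-t\le b .
\end{equation}
Substituting $t=T(2z/\theta-\one)$ puts this in the form~\eqref{P} with $(x,z)\in X\times[0,\theta]^m$, up to a constant in the objective. The substitution is public, so it does not affect the sensitivities.

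Compute $\tau$ and $\nu$ for this domain. Choose $T$ so that $\|Ax-b+r\|_\infty<T$ for all of the finitely many $k$, all $x\in X$, and all $0\le r\le(\tau+\nu)\one$. Then $(x,t)=(0,T\one)$ is strictly feasible for every database. In the program tightened by such an $r$, an optimal choice of $t$ is $Ax-b+r$. Writing $g=c-A^Tp$, its value is therefore $h(g)+p^T(b-r)$. This equals the maximum of the Lagrangian with multiplier $p$, so $p$ is a vector of shadow prices. Item~1 of the theorem thus holds whenever the data obey the sensitivity bounds, $\|p\|_\infty\le\Lambda_\infty$ and $\|p\|_1\le\Lambda_1$. A feasible point has
\begin{equation}\label{eq:gapform}
\gap(x,t)=\big[h(g)-g^Tx\big]+p^T(t-Ax+b),
\end{equation}
and both terms are non-negative.

Let $N=\big\lfloor\epsilon^{-1}\log\big(1+\frac{e^\epsilon-1}{2\delta}\big)\big\rfloor$. Since $\delta\le\frac12$, we have $N\ge1$. Since $\delta\le\epsilon^2/80$, we have $\epsilon/(2\delta)\ge\sqrt{20/\delta}$, and hence
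\begin{equation}\label{eq:N}
N\ge\frac1{2\epsilon}\log\frac{\epsilon}{2\delta}\ge\frac{L}{4\epsilon}.
\end{equation}
By~\eqref{eq:group}, an event of probability zero under one database has probability at most $\frac12$ under any database $N$ steps away.

\emph{First program.} Relabel the coordinates so that $h(e_1)=\chi$. For $k\in\{0,\dots,N\}^m$, let
\[
p=\frac{\Lambda_1}{m}\one,\qquad A=\Delta_A\,k\,e_1^T,\qquad b=-\Delta_bk,\qquad c=\Delta_AN\Lambda_1e_1 .
\]
For an output $(x,t)$, put $u_i=t_i+\Delta_AN(\chi-x_1)$. Feasibility under $k$ gives $t_i\ge k_i(\Delta_Ax_1+\Delta_b)$, and thus $u_i\ge\kappa k_i$. The event $u_i<\kappa N$ has probability zero under $k=Ne_i$. Under $k=0$, we therefore have $u_i\ge0$ almost surely and $\PP(u_i\ge\kappa N)\ge\frac12$. At $k=0$, equation~\eqref{eq:gapform} reads $\gap=p^Tu$. By~\eqref{eq:N},
\begin{equation}\label{eq:lb1}
\E\gap\ge\frac{\kappa\Lambda_1N}{2}\ge\frac{\kappa\Lambda_1L}{8\epsilon}.
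\end{equation}

\emph{Second program.} Let $\ell=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $\kappa'=\Delta_c+\Lambda_\infty\Delta_A$. Let $a_{\max}\ge1$ be an integer, chosen below. For $k\in\{0,\dots,\ell a_{\max}\}^n$, let
\[
p=\Lambda_\infty e_1,\qquad A=-\Delta_A\,e_1\big(k-\tfrac\ell2\one\big)^T,\qquad b=0,\qquad c=\Delta_c\big(k-\tfrac\ell2\one\big).
\]
Draw the database at random as $k=\ell a$, where $a_j=\min\{\lfloor\zeta_j/\log9\rfloor,a_{\max}\}$. Then $\PP(a_j=0)=\frac89$, $\PP(a_j=s)\le9^{-s}$, and $g=\kappa'\ell(a-\frac12\one)$.

We first bound the optimal value from below. Take a maximizer of $a^Tx$ and set to zero its coordinates with $a_j=0$. The result lies in $X$ because $X$ is downward closed. As $a_j-\frac12\ge a_j/2$ for $a_j\ge1$, this shows that $h(a-\frac12\one)\ge\frac12h(a)$.

Suppose for a moment that $a_{\max}=\infty$. Then $\E a_j=\frac18$, so Jensen's inequality gives $h(\one)\le8\,\E h(a)$. Also $\zeta\le(\log9)(a+\one)$, and $h$ is monotone and subadditive. Hence $w\le9\log9\cdot\E h(a)$. Since $9\log9<20$, monotone convergence gives a finite $a_{\max}$, depending only on $X$, for which $\E h(a)\ge w/20$. With this choice,
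\begin{equation}\label{eq:opt}
\E\,h\big(a-\tfrac12\one\big)\ge\frac{w}{40}.
\end{equation}

We next bound the mechanism's value from above. Fix $j$, condition on the other coordinates of $a$, and let $\mu(s)$ be the expectation of $x_j/\chi$ when $a_j=s$. Applying~\eqref{eq:group} over $s\ell$ steps gives $\mu(s)\le e^s(\mu(0)+\delta/\epsilon)$. With $\gamma=e/9$,
\[
\sum_{s\ge1}\big(s-\tfrac12\big)\gamma^s=\frac{\gamma(1+\gamma)}{2(1-\gamma)^2}<0.41<\frac49 .
\]
The conditional expectation of $(a_j-\frac12)x_j/\chi$ is therefore at most
\[
-\frac49\mu(0)+\frac49\Big(\mu(0)+\frac\delta\epsilon\Big)\le\frac{\delta}{2\epsilon}.
\]
Summing over $j$, and using $\delta\le\epsilon^2/(80n)$, $\epsilon\le1$ and $\chi\le w$, gives
\[
\E\big[(a-\tfrac12\one)^Tx\big]\le\frac{n\chi\delta}{2\epsilon}\le\frac{w}{160}.
\]
Together with~\eqref{eq:gapform} and~\eqref{eq:opt}, this shows that some database has
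\begin{equation}\label{eq:lb2}
\E\gap\ge\kappa'\ell\Big(\frac w{40}-\frac w{160}\Big)\ge\frac{\kappa'w}{110\,\epsilon}.
\end{equation}

Finally, $B=(\kappa'w+\kappa\Lambda_1L)/\epsilon$, so the larger of the bounds in~\eqref{eq:lb1} and~\eqref{eq:lb2} is at least $B/118$. The corresponding program proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
For integers $k\ge0$, define
\[
G_D(k)=V_D(-k\kappa\one)-\min_iV_D\big((\tau+k\kappa)\one+\nu e_i\big)+2k\chi\Delta_c\in[0,\infty].
\]
This is non-decreasing in $k$, and $G_D(0)=\Gamma(D)$. Concavity gives $V_D(-2S\kappa\one)-V_D(0)\le V_D(0)-V_D(2S\kappa\one)$, so $G_D(2S)\le\bar\Gamma(D)$.

At any $x\in X$, passing to an adjacent database changes each constraint by at most $\kappa$ and the objective by at most $\chi\Delta_c$. Hence $V_{D'}(r)\le V_D(r-\kappa\one)+\chi\Delta_c$, and the same holds with $D$ and $D'$ exchanged. It follows that $G_{D'}(k)\le G_D(k+1)$. Consequently, for every $g$, the count
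\[
C_D(g)=\big|\{k\in\{0,\dots,2S\}:G_D(k)\le g\}\big|
\]
changes by at most one between adjacent databases.

Let $g_j=2^j\Gamma_0$ for $0\le j\le j_{\max}$, and set $C_D(g_{-1})=0$ by convention. Give index $j$ the score
\[
s_j=\min\{C_D(g_j),\ 2S+1-C_D(g_{j-1})\}.
\]
Select $\Gamma=g_j$ with probability proportional to $e^{\epsilon s_j/2}$. The scores have sensitivity one, so this exponential mechanism is $(\epsilon,0)$-differentially private~\cite[Theorem~3.10]{dr}.

Suppose that $\bar\Gamma(D)\le g_{j_{\max}}$. Then there is a smallest $j$ with $g_j\ge G_D(S)$, and its score is at least $S+1$. An index of score zero is thus selected with probability at most $(j_{\max}+1)e^{-\epsilon(S+1)/2}\le\pi$. A positive score implies that $g_j\ge G_D(0)$, and that either $j=0$ or $g_{j-1}<G_D(2S)$. These are the claimed bounds on $\Gamma$. The last statement follows from Lemma~\ref{lem:dp} and Theorems~\ref{thm:privacy} and~\ref{thm:feasible}.\hfill$\square$

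\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
Use the template~\eqref{eq:template} with $X=[0,\chi]^n$, $\theta=\chi$, and the same $N$. For $k\in\{0,\dots,N\}^{m\times n}$, let
\[
p=\Lambda\one,\qquad A=\Delta_Ak,\qquad b=0,\qquad c=\Delta_ANm\Lambda\one .
\]
The domain has width $(n+m)\chi$, so Corollary~\ref{cor:rate} gives the upper bound.

Now consider an entrywise tightening mechanism. The event $\bar A_{ij}<\Delta_AN$ has probability zero when $k_{ij}=N$ and all other counts are zero. Under $k=0$, we therefore have $\bar A_{ij}\ge0$ almost surely and $\PP(\bar A_{ij}\ge\Delta_AN)\ge\frac12$, for all $i\in[m]$ and $j\in[n]$. The slack variables $z$ are non-negative, and their coefficients and the right-hand side are only tightened. Hence the output satisfies $t_i\ge\sum_{j\le n}\bar A_{ij}x_j$. At $k=0$, equation~\eqref{eq:gapform} then gives
\[
\gap\ge\Lambda\sum_{i=1}^m\sum_{j=1}^n\big[\Delta_AN(\chi-x_j)+\bar A_{ij}x_j\big]\ge\Lambda\chi\sum_{i=1}^m\sum_{j=1}^n\min\{\Delta_AN,\bar A_{ij}\}.
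\]
Taking expectations and applying~\eqref{eq:N} yields $\E\gap\ge nm\chi\Lambda\Delta_AL/(8\epsilon)$.\hfill$\square$

\end{document}
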